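\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A dimension-free $L^2$-stability estimate]{A dimension-free $L^{2}$-stability estimate for nonuniform sampling with box spectrum, up to the sharp Euclidean gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study functions on $\RR^d$ with spectrum in a box $\prod_j[-\omega_j,\omega_j]$, sampled on an arbitrary locally finite set of Euclidean covering radius $\delta$. Whenever $|\omega|\delta<1/4$, the samples with Voronoi weights satisfy a two-sided $L^2$-stability estimate whose constants are explicit and independent of $d$. The threshold $1/4$ is optimal in every dimension. Dimension-free estimates were previously known below $(\log 2)/2\pi\approx0.11$. The proof combines M.~Riesz's interpolation formula with the Alexandrov--Bakelman--Pucci method. For spectrum in a ball, the same method reaches the threshold $1/(4\sqrt2)$. We also show that the choice of norm matters. For the unit cube and any fixed $\ell^1$ covering radius, there are periodic sampling sets whose condition number grows exponentially with $d$ for every choice of weights.
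\end{abstract}

\maketitle

\section{Introduction}

Data in imaging and in multiscale computation often depend on many variables and are seldom recorded on a grid. To use such data, one needs to know how much the reconstruction amplifies errors, and whether this amplification stays under control as the number of variables increases.

The standard model is the recovery of a bandlimited function $f\in\BB(\Omega)$ from its values on a discrete set $X\subset\RR^d$. Shannon's theorem treats uniform grids. For a nonuniform set, weights $w_y\ge0$ compensate for clustering, and stability means that
\begin{equation}\label{eq:stab}
A\|f\|^2\le\sum_{y\in X}w_y|f(y)|^2\le B\|f\|^2\qquad\text{for all }f\in\BB(\Omega).
\end{equation}
The ratio $B/A$ controls both the sensitivity to noise and the cost of iterative reconstruction. The usual hypothesis on $X$ is a bound on its gap, or covering radius, $\delta=\sup_x\inf_{y\in X}|x-y|$.

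Suppose that $\Omega$ lies in the ball of radius $r$ about the origin. Beurling \cite{Beurling} proved that $r\delta<1/4$ implies stability in the supremum norm, and that $1/4$ cannot be increased. The result extends to symmetric convex spectra, with the gap measured in the polar norm. It also yields \eqref{eq:stab}, but with a lower constant that is either not explicit or dependent on $d$ \cite{AGH,BW,OU}. Explicit constants go back to Gr\"ochenig \cite{G92,G01}, who covered the whole range $r\delta<1/4$ for $d=1$ and a smaller range for $d\geq 2$. In the form due to Adcock, Gataric and Hansen \cite{AGH}, the multivariate estimate for Voronoi weights is
\begin{equation}\label{eq:old}
A=(2-e^{2\pi r\delta})^2,\qquad B=e^{4\pi r\delta},\qquad\text{provided that }\ r\delta<\frac{\log2}{2\pi}.
\end{equation}
Versions for derivatives and bunched samples are in \cite{AGH2}. The limitations of these estimates in higher dimensions led Frederick \cite{F}, following \cite{EF}, to derive explicit constants from Vandermonde matrices for periodic sampling sets and spectra made of equally spaced cubes. Those constants depend exponentially on $d$. To our knowledge, even for a cube, it was not known whether stability remains uniform in the dimension between $(\log2)/2\pi$ and $1/4$.

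We prove that it does, for every spectrum contained in a box inscribed in the ball. Estimate \eqref{eq:old} is perturbative: it shows that $f$ is close to the step function built from its samples. Beurling's theorem, in the proof of \cite{OU}, uses instead that $f$ has no zero near a point where $|f|$ is maximal. In high dimensions, neighborhoods of maxima may carry a negligible part of the $L^2$ norm. We replace maxima by the points where $|f|$ is touched from above by the reciprocal of a wide Gaussian, and show that these points carry a part of the norm that is bounded below independently of $d$.

The results and the lemmas are in \S\ref{sec:main}, and the consequence for reconstruction is in \S\ref{sec:alg}. The stability estimates are proved in \S\ref{sec:proof}, and the counterexample for the $\ell^1$ gap is constructed in \S\ref{sec:l1}.

\subsection*{Notation}
We write $|x|$ for the Euclidean norm on $\RR^d$ or $\CC^d$, $\|x\|_q$ for the $\ell^q$ norm, $|V|$ for Lebesgue measure, and $\|f\|$ for the norm in $L^2(\RR^d)$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\ip x\xi}dx$, and $\TT=\RR/\ZZ$. For bounded $\Omega$, the space $\BB(\Omega)$ consists of the $f\in L^2(\RR^d)$ with $\hat f=0$ outside $\Omega$. These functions are identified with their entire extensions. The symbol $\Delta$ is the Laplacian, and
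\[
|D^kf|^2=\sum_{j_1,\dots,j_k=1}^d|\partial_{j_1}\cdots\partial_{j_k}f|^2 .
\]

\section{Main result}\label{sec:main}

For $\omega\in(0,\infty)^d$, let $Q_\omega=\prod_{j=1}^d[-\omega_j,\omega_j]$. A \emph{$\delta$-partition} for a countable set $X$ is a measurable partition $\{V_y\}_{y\in X}$ of $\RR^d$ such that $|x-y|\le\delta$ for all $x\in V_y$. Empty cells are allowed. If $X$ is locally finite with gap at most $\delta$, its Voronoi cells give such a partition. No separation of $X$ is assumed.

\begin{theorem}\label{thm:main}
Let $\{V_y\}_{y\in X}$ be a $\delta$-partition, and suppose that $\eps:=1-4|\omega|\delta>0$. Then every $f\in\BB(Q_\omega)$ satisfies
\begin{equation}\label{eq:main}
e^{-10/\eps^2}\,\|f\|^2\le\sum_{y\in X}|V_y|\,|f(y)|^2\le e^{\pi}\,\|f\|^2 .
\end{equation}
If instead $4|\omega|\delta>1$, then some nonzero $f\in\BB(Q_\omega)$ vanishes on a locally finite set with gap at most $\delta$.
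\end{theorem}

The lower bound is the new part. The upper bound is proved as in \cite{AGH,G92}, and the last assertion is Beurling's example. We do not claim that the dependence on $\eps$ is optimal, and \eqref{eq:old} is better for small gaps.

A change of scale gives the rectangular setting of \cite{G92,G01}.

\begin{corollary}\label{cor:box}
Let $\delta_1,\dots,\delta_d>0$, and let $\{V_y\}_{y\in X}$ be a measurable partition of $\RR^d$ with $|x_j-y_j|\le\delta_j$ for all $x\in V_y$ and all $j$. If $\eps:=1-4\sum_j\omega_j\delta_j>0$, then \eqref{eq:main} holds on $\BB(Q_\omega)$. The threshold $\sum_j\omega_j\delta_j=1/4$ cannot be increased.
\end{corollary}

The theorem also applies below the Nyquist rate to the multiband spectra of \cite{EF,F},
\[
\Omega_{M,N}=(-\tfrac12,\tfrac12)^d+N\big(\ZZ^d\cap[-M,M]^d\big),\qquad M\in\ZZ_{\ge0},\quad N\ge1 .
\]
Here a sample $y$ is described by its position and by its phase $Ny\in\TT^d$.

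\begin{corollary}\label{cor:multi}
Let $a,b>0$, and let $\{W_y\}_{y\in X}$ be a measurable partition of $\RR^d\times\TT^d$ such that
\[
\|x-y\|_\infty\le a,\qquad \min_{n\in\ZZ^d}\|\theta-Ny-n\|_\infty\le b\qquad\text{for all }(x,\theta)\in W_y .
\]
If $\eps:=1-2d(a+2Mb)>0$, then \eqref{eq:main} holds on $\BB(\Omega_{M,N})$ with the weights $|W_y|$.
\end{corollary}

For example, attach the bunch $\frac1{nN}\{0,\dots,n-1\}^d$ to each point of a locally finite set with $\ell^\infty$ gap $a_0$. Then one can take $a=a_0+1/N$ and $b=1/(2n)$. The sampling rate needed stays bounded as $N\to\infty$, although it is above Landau's minimal rate.

For a general spectrum we extend the range of \eqref{eq:old}, but do not reach $1/4$.

\begin{theorem}\label{thm:ball}
Let $\Omega\subset\{|\xi|\le r\}$, let $\{V_y\}_{y\in X}$ be a $\delta$-partition, and suppose that $\eps:=1-4\sqrt2\,r\delta>0$. Then \eqref{eq:stab} holds with $w_y=|V_y|$, $B=e^\pi$, and a constant $A>0$ that depends only on $\eps$.
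\end{theorem}

We do not know whether the factor $\sqrt2$ can be removed for the ball.

Finally, the polar norm of a cube is a multiple of the $\ell^1$ norm. For $\Omega=(-\frac12,\frac12)^d$, every separated set with $\ell^1$ gap less than $1/2$ is therefore a stable set of sampling. One might expect Theorem \ref{thm:main} to hold under this weaker hypothesis, at least with a smaller gap and better weights. It does not.

\begin{theorem}\label{thm:l1}
Let $\Omega=(-\frac12,\frac12)^d$. For every $\delta>0$ there is an integer $k$, depending only on $\delta$, with the following property. In every dimension $d$ there is a finite union $X$ of cosets of a lattice, with $\ell^1$ gap at most $\delta$, such that \eqref{eq:stab} implies
\[
B\ge2^{\lfloor d/k\rfloor}A
\]
for every choice of weights $w_y\ge0$.
\end{theorem}

\subsection{Domination by averages}

For $R,Y>0$, a function $g\ge0$, and an entire function $f$, put
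\[
\MM g(x)=\sup_{v\in\RR^d}g(v)e^{-|x-v|^2/R},\qquad f_Y(x)=\max_{v\in\RR^d,\ |v|\le Y}|f(x+iv)| .
\]
The function $\MM g$ is lower semicontinuous, and $\MM g\ge g$. If $\mu$ is a probability measure, moving the supremum inside the integral gives $\MM(\mu*g)\le\mu*\MM g$. Hence
\begin{equation}\label{eq:contract}
\int\MM(\mu*g)\le\int\MM g .
\end{equation}

The first lemma is the Taylor estimate that underlies \eqref{eq:old}.

\begin{lemma}\label{lem:taylor}
If $f\in L^2(\RR^d)$ has spectrum in $\{2\pi|\xi|\le1\}$, then for all $\rho,R>0$,
\begin{align}
\int\max_{|h|\le\rho}|f(x+h)|^2\,dx&\le e^{2\rho}\|f\|^2,\label{eq:upper}\\
\int\sup_{z\in\CC^d}|f(x+z)|^2e^{-|z|^2/R}\,dx&\le e^{R}\|f\|^2 .\label{eq:fock}
\end{align}
In particular, $\int\MM(|f|^2)<\infty$.
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\int|D^kf|^2=\int(2\pi|\xi|)^{2k}|\hat f|^2\le\|f\|^2$. Applying Cauchy--Schwarz to each homogeneous term of the Taylor series gives
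\begin{equation}\label{eq:taylor}
|f(x+z)|\le\sum_{k\ge0}\frac{|z|^k}{k!}|D^kf(x)| .
\end{equation}
Minkowski's inequality now gives \eqref{eq:upper}. By Cauchy--Schwarz in $k$, the square of the right side of \eqref{eq:taylor} is at most $e^{|z|^2/R}\sum_kR^k|D^kf(x)|^2/k!$. This gives \eqref{eq:fock}.
\end{proof}

For a box, the bounds obtained from Plancherel's theorem have pointwise versions. This is the only place where the box is used.

\begin{lemma}\label{lem:dom}
Let $2\pi|\omega|=1$, $f\in\BB(Q_\omega)$ and $Y>0$. If $g$ is any of the functions
\[
|\nabla f|^2,\qquad|\Delta f|^2,\qquad e^{-2Y}f_Y^2,
\]
then $g\le\mu*|f|^2$ everywhere, for some probability measure $\mu$. Consequently, $\int\MM g\le\int\MM(|f|^2)$ for every $R>0$.
\end{lemma}

\begin{proof}
Put $\sigma_j=2\pi\omega_j$, so that $\sum_j\sigma_j^2=1$. Put $t_n=\pi(n+\frac12)$, so that $\sum_{n\in\ZZ}t_n^{-2}=1$. The Fourier series of the triangle wave gives $i\xi=\sum_n(-1)^nt_n^{-2}e^{it_n\xi}$ for $|\xi|\le1$. This yields M.~Riesz's interpolation formula \cite[Chapter 11]{Boas},
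\[
\partial_jf(x)=\sigma_j\sum_{n\in\ZZ}\frac{(-1)^n}{t_n^2}\,f\Big(x+\frac{t_n}{\sigma_j}e_j\Big).
\]
Let $\nu_j$ be the symmetric probability measure with mass $t_n^{-2}$ at $t_ne_j/\sigma_j$. By Jensen's inequality, $|\partial_jf|^2\le\sigma_j^2\,\nu_j*|f|^2$. Summing over $j$,
\[
|\nabla f|^2\le\nu*|f|^2,\qquad\nu=\sum_j\sigma_j^2\nu_j,
\]
and $\nu$ is a probability measure. All derivatives of $f$ belong to $\BB(Q_\omega)$, so these inequalities can be iterated. They give $|D^kf|^2\le\nu^{*k}*|f|^2$ and
\[
|\Delta f|^2\le\sum_j\sigma_j^2\,\big|\sigma_j^{-2}\partial_j^2f\big|^2\le\Big(\sum_j\sigma_j^2\,\nu_j*\nu_j\Big)*|f|^2 .
\]
Finally, by \eqref{eq:taylor} and Cauchy--Schwarz,
\[
e^{-2Y}f_Y^2\le e^{-Y}\sum_{k\ge0}\frac{Y^k}{k!}|D^kf|^2\le\Big(e^{-Y}\sum_{k\ge0}\frac{Y^k}{k!}\nu^{*k}\Big)*|f|^2 .
\]
Both measures in parentheses have mass one. The last assertion follows from \eqref{eq:contract}.
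\end{proof}

\subsection{A strip estimate for $d=1$}

A real entire function of exponential type $s$ that is bounded by $1$ on $\RR$ satisfies $|G'|\le s\sqrt{1-G^2}$ there \cite{DS}. We need a version of this classical inequality that uses only a bound in a strip.

\begin{lemma}\label{lem:strip}
Let $s,Y>0$. Let $G$ be entire, with $G(\RR)\subset[-1,1]$ and $G(0)=1$, and suppose that $|G(z)|\le\sinh(sY)$ for $0\le\operatorname{Im}z\le Y$. Then $G(t)\ge\cos(st)$ for all real $t$ with $|t|\le\pi/s$.
\end{lemma}

\begin{proof}
Define $\gamma$ on $\CC$ by $\gamma(\cos\zeta)=|\operatorname{Im}\zeta|$. This is the Green function of $\CC\setminus[-1,1]$ with pole at infinity, extended by zero, so it is continuous and subharmonic. The identity $|\cos(a+ib)|^2=\cos^2a+\sinh^2b$ shows that $\sinh\gamma(w)\le|w|$. Thus $\gamma\circ G$ is subharmonic, vanishes on $\RR$, and is at most $sY$ on the strip. The maximum principle for bounded subharmonic functions in a strip gives
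\[
\gamma(G(t+i\tau))\le s\tau,\qquad0\le\tau\le Y .
\]

Let $\varphi=\arccos G\colon\RR\to[0,\pi]$. Near a point $t$ with $0<\varphi(t)<\pi$, the function $\varphi$ extends holomorphically, and $\gamma(G(t+i\tau))=|\varphi'(t)|\tau+O(\tau^2)$ as $\tau\downarrow0$. Hence $|\varphi'(t)|\le s$ at every such point. Since $\varphi$ is continuous and $\varphi(0)=0$, it follows that $\varphi(t)\le s|t|$ for all $t$.
\end{proof}

\subsection{Contact points}

The next lemma is the main step. Its last part uses the Alexandrov--Bakelman--Pucci method, which bounds the size of a contact set through the Jacobian of the contact map \cite[Chapter 3]{CC}. We estimate the determinant by the exponential of a trace, as in the transport proof of the Gaussian logarithmic Sobolev inequality \cite{CE}. Write
\[
m_\rho f(x)=\min_{h\in\RR^d,\ |h|\le\rho}|f(x+h)| .
\]

\begin{lemma}\label{lem:contact}
Let $R,Y>0$ and $K,L\ge1$. Let $f\ne0$ be a real-valued bandlimited function in $L^2(\RR^d)$ with $I:=\int\MM(f^2)<\infty$, and suppose that
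\begin{equation}\label{eq:hyp}
\int\MM(f_Y^2)\le K^2I,\qquad\int\MM(|\nabla f|^2)\le L^2I,\qquad\int\MM(|\Delta f|^2)\le L^2I .
\end{equation}
Put
\[
s=\frac{\log(5K)}Y+\frac Y{2R}.
\]
If $\rho\ge0$ and $s\rho<\pi/2$, then
\begin{equation}\label{eq:contact}
\|m_\rho f\|^2\ge\tfrac14\,e^{-2LR-4L\rho}\cos^2(s\rho)\,\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of the centers.} Let $E$ be the set on which
\[
K^{-2}\MM(f_Y^2)+L^{-2}\MM(|\nabla f|^2)+L^{-2}\MM(|\Delta f|^2)\le4\,\MM(f^2).
\]
By \eqref{eq:hyp}, the left side has integral at most $3I$. So the integral of $\MM(f^2)$ over the complement of $E$ is at most $3I/4$, and
\begin{equation}\label{eq:E}
\int_E\MM(f^2)\ge\frac I4\ge\frac{\|f\|^2}4 .
\end{equation}

Fix $x\in E$. Since $f$ is bounded, continuous and not identically zero, the supremum defining $\MM(f^2)(x)$ is attained at a point $y$ with $f(y)\ne0$. The first and second order conditions for a maximum of $\log|f(v)|-|x-v|^2/(2R)$ at $v=y$ are
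\begin{equation}\label{eq:crit}
u:=\frac{y-x}R=\frac{\nabla f(y)}{f(y)},\qquad\mathrm{Id}-R\operatorname{Hess}\log|f|(y)\succeq0 .
\end{equation}
For $h\in\RR^d$ we have $|x-y-h|^2-|x-y|^2=2R\ip uh+|h|^2$. The maximality of $y$ therefore gives the first of the following inequalities, and the definition of $E$ gives the others:
\begin{align}
|f(y+h)|&\le|f(y)|\,e^{\ip uh+|h|^2/(2R)},\label{eq:a}\\
f_Y(y+h)&\le2K|f(y)|\,e^{\ip uh+|h|^2/(2R)},\label{eq:b}\\
|u|&\le2L,\qquad|\Delta f(y)|\le2L|f(y)| .\label{eq:c}
\end{align}

\emph{A lower bound near the contact point.} For a real unit vector $\theta$, define
\[
G(z)=\frac{f(y+z\theta)}{f(y)}\exp\Big(-z\ip u\theta-\frac{z^2}{2R}\Big),\qquad z\in\CC .
\]
Then $G(0)=1$, and $G(\RR)\subset[-1,1]$ by \eqref{eq:a}. For $z=t+i\tau$ with $0\le\tau\le Y$, inequality \eqref{eq:b} with $h=t\theta$ gives
\[
|G(z)|\le2Ke^{Y^2/(2R)}=\tfrac25e^{sY}\le\sinh(sY),
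\]
where the last step uses $e^{sY}\ge5$. By Lemma \ref{lem:strip}, $G(t)\ge\cos(s\rho)>0$ for $|t|\le\rho$. Since $\theta$ is arbitrary and $|u|\le2L$,
\begin{equation}\label{eq:good}
m_\rho f(y)\ge c\,|f(y)|,\qquad c:=e^{-2L\rho}\cos(s\rho).
\end{equation}

\emph{The size of the contact set.} On the open set $\{f\ne0\}$, define the smooth functions
\[
T(y)=y-R\,\frac{\nabla f(y)}{f(y)},\qquad\Phi(y)=f(y)^2\exp\Big(-R\,\frac{|\nabla f(y)|^2}{f(y)^2}\Big).
\]
Let $\Gamma$ be the Borel set of points of $\{f\ne0\}$ at which the symmetric matrix $DT$ is positive semidefinite, $|\Delta f|\le2L|f|$, and $m_\rho f\ge c|f|$. By \eqref{eq:crit}, \eqref{eq:c} and \eqref{eq:good}, every $x\in E$ equals $T(y)$ for some $y\in\Gamma$ with $\Phi(y)=\MM(f^2)(x)$. The area formula \cite[\S3.3]{EG} gives
\begin{equation}\label{eq:area}
\int_E\MM(f^2)\le\int_{\RR^d}\ \sum_{y\in\Gamma,\ T(y)=x}\Phi(y)\,dx=\int_\Gamma\Phi\,\det DT .
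\end{equation}
On $\Gamma$ the eigenvalues of $DT$ are nonnegative. Applying $\lambda\le e^{\lambda-1}$ to each of them,
\[
\det DT\le e^{\operatorname{tr}DT-d}=e^{-R\Delta\log|f|}=\exp\Big(R\,\frac{|\nabla f|^2}{f^2}-R\,\frac{\Delta f}f\Big).
\]
The dimension has dropped out, and the gradient term cancels the one in $\Phi$. Thus $\Phi\det DT\le e^{2LR}f^2\le e^{2LR}c^{-2}(m_\rho f)^2$ on $\Gamma$. Together with \eqref{eq:E} and \eqref{eq:area}, this proves \eqref{eq:contact}.
\end{proof}

\section{Reconstruction algorithm}\label{sec:alg}

The following iteration is the standard frame algorithm with adaptive weights \cite{G92}. Theorem \ref{thm:main} shows that its rate of convergence and its sensitivity to noise are bounded independently of the dimension throughout the range $|\omega|\delta<1/4$.

\begin{theorem}\label{thm:alg}
Let $\{V_y\}_{y\in X}$ be a $\delta$-partition with $\eps=1-4|\omega|\delta>0$. Let $f\in\BB(Q_\omega)$, and let $b_y=f(y)+\eta_y$ be noisy samples with $\sum_y|V_y||\eta_y|^2\le\eta^2$, where $\eta\ge0$.
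\begin{description}
\item[Step 1] Let $\hat\psi$ be the indicator function of $Q_\omega$, and set $f^{(0)}=0$.
\item[Step 2] For $n\ge0$, set
\[
f^{(n+1)}=f^{(n)}+e^{-\pi}\sum_{y\in X}|V_y|\big(b_y-f^{(n)}(y)\big)\psi(\cdot-y).
\]
\end{description}
Then $\|f-f^{(n)}\|\le\big(1-e^{-\pi-10/\eps^2}\big)^n\|f\|+e^{5/\eps^2}\eta$.
\end{theorem}

\begin{proof}
Let $U$ be the sampling map from $\BB(Q_\omega)$ to $\ell^2(X)$ with weights $|V_y|$. Its adjoint is $U^*b=\sum_y|V_y|b_y\psi(\cdot-y)$. By Theorem \ref{thm:main}, the spectrum of $S=U^*U$ lies in $[A,B]=[e^{-10/\eps^2},e^\pi]$. By induction, $f^{(n)}=p_n(S)U^*b$ with $p_n(t)=(1-(1-t/B)^n)/t$. Hence
\[
f-f^{(n)}=(\mathrm{Id}-S/B)^nf-p_n(S)U^*(\eta_y)_{y\in X}.
\]
The first term has norm at most $(1-A/B)^n\|f\|$. For the second, $\|p_n(S)U^*\|^2\le\sup_{A\le t\le B}t\,p_n(t)^2\le1/A$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ball}}\label{sec:proof}

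For any $\delta$-partition and any continuous $f$,
\begin{equation}\label{eq:sandwich}
\|m_\delta f\|^2\le\sum_{y\in X}|V_y||f(y)|^2\le\int\max_{|h|\le\delta}|f(x+h)|^2dx .
\end{equation}
Boxes and balls centered at the origin are symmetric, so the real and imaginary parts of $f$ have spectrum in the same box or ball as $f$. Each term of \eqref{eq:stab} is the sum of the corresponding terms for these two parts. We may therefore assume that $f$ is real-valued and nonzero.

\begin{proof}[Proof of Theorem \ref{thm:main}]
After a dilation, $2\pi|\omega|=1$ and $\delta=\rho:=\frac\pi2(1-\eps)$. The upper bound follows from \eqref{eq:sandwich} and \eqref{eq:upper}.

By Lemmas \ref{lem:taylor} and \ref{lem:dom}, the hypotheses of Lemma \ref{lem:contact} hold for all $R,Y>0$ with $K=e^Y$ and $L=1$. Choose
\[
Y=\frac{10}{3\eps},\qquad R=\frac{10}{3\eps^2}.
\]
Then $s=1+(\frac3{10}\log5+\frac12)\eps\le1+\eps$. Hence $s\rho\le\frac\pi2(1-\eps^2)$ and $\cos(s\rho)\ge\sin(\frac\pi2\eps^2)\ge\eps^2$. Estimate \eqref{eq:contact} becomes
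\[
\|m_\rho f\|^2\ge\frac{\eps^4}4\exp\Big(-\frac{20}{3\eps^2}-2\pi(1-\eps)\Big)\|f\|^2 .
\]
For $0<\eps\le1$,
\[
\eps^2\Big(\log4+4\log\frac1\eps+2\pi(1-\eps)\Big)\le\log4+\frac2e+\frac{8\pi}{27}<\frac{10}3 .
\]
Thus $\|m_\rho f\|^2\ge e^{-10/\eps^2}\|f\|^2$, and \eqref{eq:sandwich} gives the lower bound.

For the last assertion, let $C$ be any symmetric convex body with $\kappa:=\max_{h\in C}\ip\omega h>1/4$. Choose $0<t<1$ with $t^2\kappa\ge1/4$, and choose $0\ne\phi\in\BB((1-t)Q_\omega)$. The function $\phi(x)\sin(2\pi t\ip\omega x)$ belongs to $\BB(Q_\omega)$ and vanishes on $Z=\{x:2t\ip\omega x\in\ZZ\}$. We have $Z+tC=\RR^d$. Take a locally finite $X\subset Z$ with $Z\subset X+(1-t)C$. Then $X+C=\RR^d$. The assertion is the case in which $C$ is the ball of radius $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:box}]
In the variables $x_j'=x_j\sqrt{\omega_j/\delta_j}$, both $\omega_j$ and $\delta_j$ become $\sqrt{\omega_j\delta_j}$. The product of the Euclidean norms of these two vectors is $\sum_j\omega_j\delta_j$, so Theorem \ref{thm:main} applies. For sharpness, take $C=\prod_j[-\delta_j,\delta_j]$ in the example above.
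\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
As in \cite{F}, write $f(x)=\sum_mc_m(x)e^{2\pi iN\ip mx}$, where $\|m\|_\infty\le M$, $c_m\in\BB((-\frac12,\frac12)^d)$, and $\|f\|^2=\sum_m\|c_m\|^2$. Let $0<\beta<1/2$, and take a Schwartz function $\phi\in\BB([-\beta,\beta]^d)$ with $\|\phi\|=1$. Poisson summation gives $\sum_{n\in\ZZ^d}|\phi(\theta+n)|^2=1$ for all $\theta$. Define a function on $\RR^{2d}$ by
\[
F(x,\theta)=\phi(\theta)\sum_mc_m(x)e^{2\pi i\ip m\theta}.
\]
Its spectrum lies in $[-\frac12,\frac12]^d\times[-M-\beta,M+\beta]^d$, its norm equals $\|f\|$, and
\[
\sum_{n\in\ZZ^d}|F(y,Ny+n)|^2=|f(y)|^2 .
\]
Let $V_{y,n}$ be the set of $(x,\theta)\in\RR^{2d}$ that project into $W_y$ and satisfy $\theta-Ny-n\in[-\frac12,\frac12)^d$. These sets partition $\RR^{2d}$. Each has measure $|W_y|$ and lies in $(y,Ny+n)+[-a,a]^d\times[-b,b]^d$. For small $\beta$, Corollary \ref{cor:box} applies to $F$ with $\eps-4d\beta b$ in place of $\eps$. Let $\beta\to0$.
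\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
After a dilation, $2\pi r=1$ and $\delta=\rho:=\frac\pi{2\sqrt2}(1-\eps)$. The upper bound follows as before. Apply \eqref{eq:fock} to $f$, to each $\partial_jf$, and to $\Delta f$. Since $\|\nabla f\|^2$, $\|\Delta f\|^2$ and $\|f\|^2$ are all at most $I$, we obtain \eqref{eq:hyp} with $K^2=e^{R+Y^2/R}$ and $L^2=e^R$. For $Y=2/\eps$ and $R=\sqrt2\,Y$,
\[
s=\frac{\log5}Y+\frac R{2Y}+\frac YR\le\sqrt2\,(1+\eps).
\]
Thus $s\rho\le\frac\pi2(1-\eps^2)$, and the constant in \eqref{eq:contact} is positive and depends only on $\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:l1}}\label{sec:l1}

We construct two bandlimited functions such that the one with exponentially smaller norm is at least as large as the other at every sampling point.

\begin{proof}
Put $\alpha=\min(\delta/2,1)$, $\tau=\tan^2(\alpha/2)$, $m=\lceil3/\tau^2\rceil$ and $k=2^m$. Let $J$ be the $m\times k$ matrix whose columns are the vectors in $\{\pm1\}^m$. It maps the $\ell^1$ ball of radius $\alpha$ in $\RR^k$ onto $[-\alpha,\alpha]^m$. Define the $2\pi\ZZ^k$-periodic function
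\[
P(x)=\frac1m\sum_{i=1}^m\cos\big((Jx)_i\big),\qquad x\in\RR^k .
\]
Since $J$ is an integer matrix of rank $m$, the angles $(Jx)_i$ are independent and uniform modulo $2\pi$ when $x$ is uniform on a period cell. Writing $\operatorname{av}$ for the mean over a period cell,
\begin{equation}\label{eq:moments}
\operatorname{av}P^2=\frac1{2m},\qquad\operatorname{av}(P^2/\tau)^2\le\frac3{4m^2\tau^2}\le\frac12\operatorname{av}P^2 .
\end{equation}

We claim that every $x$ with $|P(x)|\le\tau$ lies within $\ell^1$ distance $\alpha$ of a zero of $P$. Suppose first that $0\le P(x)\le\tau$. For $t\in[0,\pi]$ and $t'=\min(t+\alpha,\pi)$, we have $0\le\cos(t'/2)\le\cos(t/2)\cos(\alpha/2)$. Squaring gives
\[
1+\cos t'\le\frac{1+\cos t}{1+\tau}.
\]
Move each angle $(Jx)_i$ in this way toward a nearest odd multiple of $\pi$. All these moves are realized by one point $x'$ with $\|x'-x\|_1\le\alpha$. Then $1+P(x')\le(1+P(x))/(1+\tau)\le1$, so $P$ vanishes somewhere on the segment from $x$ to $x'$. If $-\tau\le P(x)\le0$, move toward even multiples of $\pi$ instead. This proves the claim.

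Let $n=\lfloor d/k\rfloor$, and split the first $nk$ coordinates of $x\in\RR^d$ into blocks $x^{(1)},\dots,x^{(n)}\in\RR^k$. Define
\[
P_1(x)=\prod_{l=1}^nP(x^{(l)}),\qquad P_2(x)=\prod_{l=1}^n\frac{P(x^{(l)})^2}\tau,\qquad Z=\{|P_1|\le|P_2|\}.
\]
If $|P(x^{(l)})|\ge\tau$ for all $l$, then $x\in Z$. Otherwise, the claim lets us move one block by at most $\alpha$ to reach a zero of $P_1$. Hence $Z$ has $\ell^1$ gap at most $\alpha$. Since $Z$ is closed and periodic, it contains a finite union $X$ of cosets of $2\pi\ZZ^d$ with $\ell^1$ gap at most $2\alpha\le\delta$.

The frequencies of $P_1$ and $P_2$ belong to $\frac1{2\pi}\{0,\pm1,\pm2\}^d$. Take $\phi\in\BB((-\frac1{4\pi},\frac1{4\pi})^d)$ with $\|\phi\|=1$, and set $g_j=\phi P_j$. Since $5/(4\pi)<1/2$, both functions belong to $\BB(\Omega)$. The translates of $\hat\phi$ that make up $\hat g_j$ do not overlap, so $\|g_j\|^2=\operatorname{av}P_j^2>0$. By \eqref{eq:moments}, $\|g_2\|^2\le2^{-n}\|g_1\|^2$. Since $|g_1|\le|g_2|$ on $X$, any weights satisfying \eqref{eq:stab} give
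\[
A\|g_1\|^2\le\sum_{y\in X}w_y|g_1(y)|^2\le\sum_{y\in X}w_y|g_2(y)|^2\le B\|g_2\|^2\le2^{-n}B\|g_1\|^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} B.~Adcock, M.~Gataric and A.~C.~Hansen, \emph{Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples}, Appl. Comput. Harmon. Anal. \textbf{42} (2017), 508--535.

\bibitem{AGH2} B.~Adcock, M.~Gataric and A.~C.~Hansen, \emph{Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements}, J. Fourier Anal. Appl. \textbf{23} (2017), 1311--1347.

\bibitem{BW} J.~J.~Benedetto and H.-C.~Wu, \emph{Nonuniform sampling and spiral MRI reconstruction}, Proc. SPIE \textbf{4119} (2000), 130--141.

\bibitem{Beurling} A.~Beurling, \emph{Local harmonic analysis with some applications to differential operators}, in Some Recent Advances in the Basic Sciences, Vol.~1, Yeshiva University, New York, 1966, 109--125.

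\bibitem{Boas} R.~P.~Boas, \emph{Entire Functions}, Academic Press, New York, 1954.

\bibitem{CC} L.~A.~Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, Amer. Math. Soc., Providence, 1995.

\bibitem{CE} D.~Cordero-Erausquin, \emph{Some applications of mass transport to Gaussian-type inequalities}, Arch. Ration. Mech. Anal. \textbf{161} (2002), 257--269.

\bibitem{DS} R.~J.~Duffin and A.~C.~Schaeffer, \emph{Some inequalities concerning functions of exponential type}, Bull. Amer. Math. Soc. \textbf{43} (1937), 554--556.

\bibitem{EF} B.~Engquist and C.~Frederick, \emph{Nonuniform sampling and multiscale computation}, Multiscale Model. Simul. \textbf{12} (2014), 1890--1901.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, Boca Raton, 1992.

\bibitem{F} C.~Frederick, \emph{An $L^2$-stability estimate for periodic nonuniform sampling in higher dimensions}, arXiv:1611.00600.

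\bibitem{G92} K.~Gr\"ochenig, \emph{Reconstruction algorithms in irregular sampling}, Math. Comp. \textbf{59} (1992), 181--194.

\bibitem{G01} K.~Gr\"ochenig, \emph{Non-uniform sampling in higher dimensions: from trigonometric polynomials to bandlimited functions}, in Modern Sampling Theory, Birkh\"auser, Boston, 2001, 155--171.

\bibitem{OU} A.~Olevskii and A.~Ulanovskii, \emph{On multi-dimensional sampling and interpolation}, Anal. Math. Phys. \textbf{2} (2012), 149--170.

\end{thebibliography}

\end{document}
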